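# Socially Fair Matching for Many Groups: Parameterized Approximation Schemes in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, one looks for a perfect matching in a weighted complete bipartite graph, and a paying endpoint for each matched edge, so that the largest total paid by a group is minimized. Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov studied two groups and asked about more. For $k$ groups, the known approximation scheme is randomized and takes time $(n/\epsilon)^{O(k)}$.

We remove $k$ from the exponent of $n$ when the weights are distances in an arbitrary metric space. Our algorithm is deterministic and returns a $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(k/\epsilon)}$ times a fixed polynomial in the input size. When one side of the graph always pays, the same holds for every fixed integer power of the distances. For ordinary distances in that setting, we also handle arbitrary positive group budgets, and hence average costs, with a larger dependence on $k$. Under standard assumptions, the dependence on $k$ must be exponential, and the dependence on $1/\epsilon$ cannot be a fixed polynomial.

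All the schemes follow from one theorem for arbitrary weights. It finds a nearly optimal partial matching whose missing pairs are very close in the shortest-path metric. For arbitrary weights, completing this matching within the same running time remains open.

**Keywords:** Fairness · Matching · Parameterized Approximation.

## 1 Introduction

Assigning pupils to school places, or patients to appointments, is a matching problem in which the cost of a pair is a distance. A matching of minimum total length may put most of the travelling on one community. *Social fairness*, which originates in clustering [1, 15], addresses this by minimizing the cost of the worst-off group.

Bandyapadhyay et al. [6] brought this objective to matchings. Their two groups are the two sides of a bipartite graph, and each matched edge is paid for by one of its ends. They gave a deterministic PTAS and a randomized FPTAS, and closed by asking for an extension to multiple groups.

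We consider an arbitrary partition of the vertices into $k$ groups. Under the *endpoint rule*, which is the rule of [6], the solution decides which end of each edge pays. Under the *client rule*, the vertices of one side always pay. The client rule gives the Min-Max Weighted Matching problem of Barketau et al. [8].

The method of Papadimitriou and Yannakakis [22], combined with the algebraic matching algorithm of [21], gives a randomized $(1+\epsilon)$-approximation in time $(n/\epsilon)^{O(k)}$. It records the total of every group in the exponents of a polynomial. Groups are often defined by several attributes at once, so this dependence on $k$ soon becomes prohibitive.

The natural linear program does not avoid it, even in a metric space. Join a spare client to a spare place by $k$ disjoint routes of length one. Line route $i$ densely with co-located client–place pairs of group $i$. A fractional solution shifts a $1/k$ fraction of every route, and each group pays about $1/k$. In an integral solution, some group pays a constant. An algorithm therefore has to choose among routes, and there may be polynomially many.

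**Our results and contributions.** We give a deterministic approximation scheme with running time $2^{\mathrm{poly}(k/\epsilon)}\cdot|I|^{O(1)}$ for metric weights, under either rule (Theorem 2). Here $|I|$ is the input size, its exponent is an absolute constant, and nothing is assumed about the dimension of the metric. Under the client rule, the scheme extends to any fixed integer power of the distances, including the squared distances of $k$-means. To our knowledge, these are the first schemes for the problem, randomized or not, in which the exponent of $n$ does not grow with $k$.

For ordinary distances under the client rule, we further allow every group its own positive budget, with no bound on the ratios between budgets (Theorem 3). This covers the largest *average* cost of a group, which is the objective used in clustering. The running time is $2^{(k/\epsilon)^{O(k)}}\cdot|I|^{O(1)}$. We also observe that, already on the real line, time $f(k)\cdot(|I|/\epsilon)^{O(1)}$ is impossible unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), time $2^{o(k)}\cdot|I|^{O(1)}$ is impossible for any ratio below $3/2$ (Theorem 4).

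Our main technical result, Theorem 1, does not assume a metric. It finds a partial matching within the budgets, up to a factor $1+\epsilon$, and pairs every unmatched client with a nearby free place. The metric is needed only to repair these pairs.

The proof compares an optimal solution with a minimum weight matching. We guess the cost vector of each long stretch on which they differ, and compute *some* alternating path with that cost. If the path avoids the long components of the difference, it can be substituted for the stretch. Otherwise, it shows where such a component lies. After a number of rounds independent of $n$, all the remaining long components lie near a few known points. We cut the graph into small cells around these points, after which the linear program can be rounded.

**Related work.** Aissi et al. [2] give a deterministic FPTAS for min-max perfect matching in planar graphs with a fixed number of cost functions. In general, derandomizing [22] amounts to derandomizing Exact Matching. Goel [16] does this in subexponential time, building on recent preprints on the permanent, and a preprint of Du [13] claims polynomial time for bipartite graphs. Either way, $k$ stays in the exponent.

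When $k$ is unbounded, Bamas et al. [5] obtain a polylogarithmic approximation in quasi-polynomial time. For arbitrary weights, a polylogarithmic loss is necessary even for paths under standard assumptions [10]. If the matching need not be perfect, approximation schemes are known for a fixed number of budgets [11, 18].

We borrow several ideas. Using a failed greedy solution to locate an optimal one is known in parameterized complexity as *greedy localization* [12]. Our cells come from the random partition of Calinescu et al. [9]. Merging matchings by cutting their alternating cycles appears in [3, 11, 18].

**Further related work on fairness and matching.** Parameterized approximation of socially fair clustering, with the number of centers as the parameter, is studied in [17]. Matchings with proportional representation of groups are studied in [7]. Balasubramanian et al. [4] round fractional matchings with a small additive loss for every group.

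**Organization.** Section 2 contains the definitions and two subroutines. Section 3 proves the theorem for arbitrary weights. Section 4 derives the approximation schemes and the lower bounds, and Section 5 lists open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbf 1$ for the all-ones vector. Vectors are compared coordinatewise. Our graphs are bipartite, with red vertices $R$ (the clients) and blue vertices $B$. They may have parallel edges, and $n=|R|+|B|$. A matching is *full* if it covers $R$. When $|R|=|B|$, full means perfect.

**$k$-Group Socially Fair Matching.** The input is a complete bipartite graph with $|R|\le|B|$, non-negative rational edge weights, and a partition of the vertices into $k$ groups. A solution is a full matching together with a paying endpoint for each of its edges. Under the client rule, this must be the red endpoint. The goal is to minimize the largest total weight paid by a group. In a metric instance, the vertices are points of a metric space with distance $d$, and points may coincide.

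### Vector Costs and Links

More generally, let each edge of a bipartite graph $G$ have a *cost* $c(e)\in\mathbb Q_{\ge0}^k$. Its *weight* is $w(e)=\|c(e)\|_1$. Let $D$ be the shortest-path distance in the undirected graph $G$ with respect to $w$.

A *link* is an artificial edge between a red vertex $r$ and a blue vertex $b$. It has cost zero and *length* $D(r,b)$. A *linked matching* is a set of vertex-disjoint edges and links that covers $R$.

We use two subroutines, both based on standard techniques. In both, $0<\epsilon\le1/2$.

**Lemma 1.** *Suppose we are given a digraph with arc costs in $\mathbb Q^k_{\ge 0}$, disjoint sets of sources and targets, and a positive vector $v$. If some source–target path has cost at most $v$, then one of cost at most $(1+\epsilon)v$ can be found in time $(k/\epsilon)^{O(k)}|I|^{O(1)}$.*

*Proof.* Scale so that $v=\mathbf 1$, and add $\epsilon/(4n)$ to every coordinate of every arc. Let $L=\lceil\log_2 n\rceil$ and $q=1+\epsilon/(4L+4)$. Divide $[\epsilon/(4n),2]^k$ into boxes by a geometric grid of ratio $q$.

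For $j=0,\dots,L$, each ordered pair of vertices and each box, we keep at most one walk whose cost lies in the box. For $j=0$ the candidates are the arcs. For $j>0$ they are the walks kept at step $j-1$ and the concatenations of two such walks.

By induction, if a walk has at most $2^j$ arcs and cost $y\le(1+\epsilon/4)\mathbf 1$, then we keep a walk with the same ends and cost at most $q^{j+1}y$. Since $(1+\epsilon/4)q^{L+1}\le1+\epsilon$, we find a suitable walk, and we remove its cycles. There are $(\log n/\epsilon)^{O(k)}$ boxes, and $(\log n)^{O(k)}\le k^{O(k)}n$. ∎

Put $g=\lceil 6k^4/\epsilon^2\rceil$.

**Lemma 2.** *If a bipartite graph has a full matching of cost at most a given vector $v\le2\cdot\mathbf 1$, then one can find in polynomial time a matching of cost at most $v+6\epsilon\mathbf 1$ that leaves at most $g$ red vertices exposed.*

*Proof.* Compute a fractional full matching of cost at most $v$, and write it as a convex combination of full matchings. Those of weight more than $2k/\epsilon$ have total coefficient at most $\epsilon$. Discard them and rescale, so that the mean cost is at most $v+4\epsilon\mathbf 1$. By Carathéodory's theorem, $k+1$ of the matchings suffice to obtain this mean.

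We merge these two at a time. Let $X$ and $Y$ have weight at most $3k/\epsilon$ and relative coefficients $\alpha$ and $1-\alpha$. Let $\gamma=\epsilon/k^2$. Traverse each component of $X\triangle Y$, and delete an edge whenever keeping it would bring the weight since the last deletion above $\gamma$. This deletes at most $6k^3/\epsilon^2$ edges, and leaves vertex-disjoint pieces of weight at most $2\gamma$.

Choosing in each piece either its $X$-edges or its $Y$-edges, and adding $X\cap Y$, gives a matching. The fractional choice $\alpha$ in every piece costs at most $\alpha c(X)+(1-\alpha)c(Y)$. A basic solution of the $k$ equations that preserve this cost is fractional in at most $k$ pieces. Rounding these adds at most $2\epsilon/k$ to each coordinate. A red vertex covered by both $X$ and $Y$ stays covered unless it is an end of a deleted edge.

We perform at most $k$ merges. They add at most $2\epsilon$ to each coordinate and expose at most $g$ red vertices. All intermediate weights are at most $2k/\epsilon+2k\epsilon\le3k/\epsilon$. ∎

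## 3 Linked Matchings for Arbitrary Weights

In this section, $G$ is any bipartite graph with vector costs that has a full matching $M^*$ with $c(M^*)\le\mathbf 1$. We fix an integer $z\ge1$ and $\epsilon\le1/100$. We look for a linked matching of cost $(1+O(\epsilon))\mathbf 1$ whose link lengths $\ell_j$ satisfy $\sum_j\ell_j^{1/z}=O(\epsilon)$.

To *guess* means to try all possibilities. A branch is abandoned if a subroutine fails or if a bound that we prove for the correct branch is exceeded.

**Parameters.** Let $\mu=(\epsilon/g)^z/(5g)$. As functions of $\lambda>0$, define
$$\delta=\frac1{32}\Big(\frac{\epsilon\lambda}{4k}\Big)^z,\qquad \theta=\frac{\epsilon\delta}{k},\qquad t=\Big\lceil\frac{11k}{\theta}\Big\rceil,\qquad h=\frac{3k\lceil1+\log_2t\rceil}{\mu}.$$
Fix $\lambda$ to be the largest power of $1/2$ with $\lambda\le\mu/24$ and $h(6\lambda)^{1/z}\le\epsilon$. Since $h$ grows only logarithmically in $1/\lambda$, such a value exists, and $1/\lambda=(1/\mu)^{O(z)}$. Hence $1/\theta=(k/\epsilon)^{O(z^3)}$. We have $16\delta\le\lambda$, $h\lambda\le\epsilon$, $g\theta\le\epsilon$, and
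$$g(5g\mu)^{1/z}+h(6\lambda)^{1/z}+\frac{4k}{\lambda}(32\delta)^{1/z}\le3\epsilon. \tag{1}$$

**The base matching.** Compute a full matching $N$ of minimum weight, so that $w(N)\le w(M^*)\le k$. For a red vertex $r$, let $\nu(r)$ be the weight of its edge in $N$. Set $\nu=0$ on blue vertices.

Consider the vertices whose ball of radius $2\delta$ has $\nu$-measure at least $\theta$. Choose a maximal subset of them with pairwise distances greater than $4\delta$. The balls of the chosen vertices are disjoint, so there are at most $k/\theta$ of them. Let $A_0$ consist of these vertices and both ends of every edge of $N$ of weight at least $\theta$. Then $|A_0|\le3k/\theta$.

Call a vertex *sparse* if its distance from $A_0$ is greater than $4\delta$. By maximality, its ball of radius $2\delta$ has measure less than $\theta$.

**Observation 1.** *Let $P$ be a path or cycle of weight $L$. The vertices within distance $\delta$ of a sparse vertex of $P$ have total $\nu$-measure at most $(1+L/\delta)\theta$.*

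*Proof.* Scan $P$. Select its first sparse vertex, and then each sparse vertex that lies more than $\delta$ further along $P$ than the last one selected. We select at most $1+L/\delta$ vertices, and their balls of radius $2\delta$ contain all the vertices in question. ∎

The same scan, applied to all vertices of $P$, gives a *net* of $P$. This is a set of at most $1+L/\delta$ vertices such that every vertex of $P$ is within distance $\delta$ of one of them.

### 3.1 Locating the Long Components

**Lemma 3.** *In time $2^{(1/\theta)^{O(1)}}|I|^{O(1)}$ one can list $2^{(1/\theta)^{O(1)}}$ pairs $(A,F)$, where $A\supseteq A_0$ is a set of at most $t$ vertices, called anchors, and $F$ is a set of edges. For at least one pair, there is a linked matching $M\supseteq F$ such that:*

- *(a) $c(M)\le(1+10\epsilon)\mathbf 1$;*
- *(b) $M$ has at most $4k/\lambda$ links, and each link has both ends within distance $16\delta$ of a single anchor;*
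- *(c) every edge of $M\setminus(N\cup F)$ has weight at most $\lambda$;*
- *(d) every component of $M\triangle N$ either has all its vertices within distance $2\lambda$ of $A$, or contains no link and has weight at most $\lambda$.*

*Proof.* Let $\Gamma=M^*\triangle N$, which has weight at most $2k$. A component of $\Gamma$ is *heavy* if its weight exceeds $\delta$, and *light* otherwise. We maintain a set $A$ of anchors, initially $A_0$, and a set of *pinned* vertices, initially empty.

A vertex is *marked* if it, or its partner in $N$, is within distance $4\delta$ of $A$. By the choice of $A_0$, every marked vertex is within $5\delta$ of $A$, and every unmarked vertex is sparse. The ends of an edge of $N$ are both marked or both unmarked. Only marked vertices will be pinned.

*Excursions.* Delete from $\Gamma$ the edges of $N$ with marked ends. The remaining components with at least one edge are the *excursions*. They are vertex-disjoint paths and cycles, and a marked vertex can occur on them only as the end of a path.

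Every red vertex of $\Gamma$ has both an $M^*$-edge and an $N$-edge in $\Gamma$. So a red end of an excursion is marked, and the excursion leaves it by an $M^*$-edge. We call such an excursion *rooted*. Its other end is blue, is reached by an $M^*$-edge, and is either marked or exposed by $N$.

An excursion is *long* if its weight exceeds $\lambda$, and *short* otherwise. There are at most $2k/\lambda\le k/\delta$ long excursions, and they lie in heavy components.

*One round.* Let $P_1,\dots,P_s$ be the long rooted excursions, where $P_j$ runs from a red vertex $p_j$ to a blue vertex $q_j$. Guess $s$. For each $j$, guess the vector $v_j$ obtained by rounding each coordinate of $c(P_j\cap M^*)$ up to a positive multiple of $\epsilon\lambda/(2k)$. For each end of $P_j$, also guess which of the following cases holds, together with the vertex or anchor named in it:

1. the end is a particular pinned vertex;
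2. the end is marked, unpinned, and within $5\delta$ of a particular anchor;
3. the end is unmarked and exposed by $N$ (this can occur only for $q_j$).

For $j=1,\dots,s$ in turn, we search for an $N$-alternating path $P'_j$ from a red vertex $p'_j$ to a blue vertex $q'_j$ such that:

- its first and last edges are not in $N$, and its inner vertices are unmarked;
- its ends fit the descriptions guessed for $p_j$ and $q_j$;
- it is vertex-disjoint from $P'_1,\dots,P'_{j-1}$;
- $c(P'_j\setminus N)\le(1+\epsilon)v_j$.

To do so, direct the edges outside $N$ from red to blue with their costs, and the unmarked edges of $N$ from blue to red with cost zero. Keep only the permitted vertices and apply Lemma 1. The search succeeds whenever $P_j$ is disjoint from the earlier paths.

Call a vertex *informative* if one of the following holds:

- it is unmarked and lies on a heavy component of $\Gamma$;
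- it is marked and unpinned, and it is an end of some $P_i$ or of an $M^*$-edge of weight greater than $\delta$.

Suppose that $P'_1,\dots,P'_{j-1}$ contain no informative vertex. Then they avoid the unpinned vertices of $P_j$, all of which are informative. They avoid its pinned ends too, because a pinned vertex lies on $P'_i$ only if it is an end of $P_i$. Hence $P'_j$ is found.

After finding $P'_j$, guess whether it contains an informative vertex. If it contains a marked one, this is an end of $P'_j$, and we guess it and pin it. Otherwise, if it contains an unmarked one $x$, we guess a vertex of a net of $P'_j$ within distance $\delta$ of $x$ and add it to $A$. In both cases we discard the paths and start a new round. If all $s$ paths are found without an informative vertex, the round is *final*.

*The number of rounds.* Each vertex $x$ that causes an anchor to be added is more than $4\delta$ from the earlier anchors. So these vertices $x$ are pairwise more than $3\delta$ apart. A heavy component of weight $L$ contains at most $1+L/(3\delta)\le2L/\delta$ of them. Thus at most $4k/\delta$ anchors are added.

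At most $2k/\delta$ vertices are ends of $M^*$-edges of weight greater than $\delta$. While $A$ stays unchanged, the excursions do not change, and at most $4k/\lambda$ of their ends are pinned. The correct branch therefore reaches a final round after $O(k^2/(\delta\lambda))$ rounds. Each guess has a number of options independent of $n$, and the total number of branches is $2^{(1/\theta)^{O(1)}}$.

*The output.* In the final round, let $F=\bigcup_j(P'_j\setminus N)$. Since $s\le2k/\lambda$,
$$c(F)\le(1+\epsilon)\sum_j v_j\le\sum_j c(P_j\cap M^*)+3\epsilon\mathbf 1. \tag{2}$$
In particular, $w(F)\le2k$. The paths $P'_j$ are disjoint, so their total weight is at most $3k$. We add a net of each of them to $A$ and output $(A,F)$. The nets have at most $4k/\delta$ vertices in total, so $|A|\le t$. Below, the words "marked" and "excursion" keep the meaning they had during the final round.

*The linked matching.* To *revert* an excursion or a component means to replace its $M^*$-edges by its $N$-edges. Starting from $M^*$, revert all long excursions, and all light components that contain an unmarked vertex of some $P'_j$. The result $M_1$ is a matching. Its exposed red vertices are exactly $p_1,\dots,p_s$, and $q_1,\dots,q_s$ are exposed as well. No $P'_j$ contains an informative vertex, so $M_1$ agrees with $N$ at every unmarked vertex of every $P'_j$.

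The restored $N$-edges of long excursions have sparse ends. By Observation 1, they weigh at most $(k/\delta+2k/\delta)\theta=3\epsilon$. The reverted light components lie within distance $\delta$ of sparse vertices of the paths $P'_j$. So their $N$-edges weigh at most $(k/\delta+3k/\delta)\theta=4\epsilon$. Consequently,
$$c(M_1)\le c(M^*)-\sum_jc(P_j\cap M^*)+7\epsilon\mathbf 1. \tag{3}$$

Add a temporary edge $p_jq_j$ to $M_1$ for each $j$. Let $\sigma$ be the permutation of the vertices that exchanges $p_j$ with $p'_j$ and $q_j$ with $q'_j$ for every $j$. These exchanges are disjoint. Indeed, the paths $P'_j$ are disjoint, and an end of $P'_j$ that differs from the corresponding end of $P_j$ is unpinned and not informative, so it is not an end of any $P_i$.

Apply $\sigma$ to the matching. The temporary edges become $p'_jq'_j$. Every edge $xy$ of $M_1$ with a moved end is replaced by the link $\sigma(x)\sigma(y)$. The inner vertices of the paths $P'_j$ are not moved and are still matched as in $N$. So we can remove each temporary edge and augment along $P'_j$. The result is a linked matching $M\supseteq F$. Property (a) follows from (2) and (3).

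For (b), the vertices $p_j$, $q_j$ and every unmarked $q'_j$ are exposed in $M_1$. Thus a link comes from an edge $xy\in M_1$ in which $x$ is a marked, unpinned end of some $P'_j$. There are at most $2s$ such edges. As $x$ is not informative, $xy$ is an $M^*$-edge of weight at most $\delta$ or an $N$-edge of a light component. In both cases $w(xy)\le\delta$. Both $x$ and $\sigma(x)$ are within $5\delta$ of one anchor. If $y$ is moved, it is also a marked end of one of the paths $P'_i$, and it moves by at most $10\delta$. So both ends of the link are within $16\delta$ of that anchor.

Every edge of $M\setminus(N\cup F)$ belongs to a short excursion, which gives (c).

For (d), call a vertex *near* if it is within $16\delta$ of $A$. The set $M\triangle N$ is contained in the union of the links, the paths $P'_j$, the marked edges of $N$, and the short excursions. In the first three, all vertices are near. A short excursion with a near vertex lies within $\lambda+16\delta\le2\lambda$ of $A$. A short excursion without a near vertex is vertex-disjoint from the rest of this union, so it contains every component of $M\triangle N$ that meets it. ∎

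### 3.2 Cutting the Graph into Cells

Fix a pair $(A,F)$ and a linked matching $M$ as in Lemma 3. The algorithm tries every listed pair, and does not know $M$.

Given an order of the anchors and a radius $\rho\in[\mu,2\mu]$, assign each vertex to the first anchor within distance $\rho$ of it. The vertices assigned to one anchor form an *inner cell*, which has diameter at most $4\mu$. The unassigned vertices form the *outer cell*. An edge of $G$ is *crossing* if its ends lie in different cells.

**Observation 2.** *For some order and radius, at most $h$ edges of $N\cup M$ are crossing.*

*Proof.* This is the argument of [9]. Choose the order and the radius uniformly at random. For an edge $uv$, sort the anchors by their distance to $\{u,v\}$. Suppose that the $i$-th of them is the first, in the random order, to capture an end of the edge, and that it captures only one end. Then $\rho$ lies in a fixed interval of length at most $w(uv)$, and this anchor precedes the $i-1$ nearer ones. So the edge is crossing with probability at most $\sum_{i\le t}w(uv)/(i\mu)$. Finally, $w(N)+w(M)\le3k$. ∎

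There are at most $t!\,(nt+1)$ different partitions, and we guess one as in Observation 2.

In the analysis, consider each component of $M\triangle N$ that contains a crossing edge and does not lie within $2\lambda$ of $A$. Replace $M$ by $N$ on all these components, and call the result $M_2$. By (d), this leaves the links unchanged and adds weight at most $h\lambda\le\epsilon$. Hence $M_2$ is a linked matching with $c(M_2)\le(1+11\epsilon)\mathbf 1$. Since $\mu>2\lambda$, we also have:

> (∗) A component of $M_2\triangle N$ that meets the outer cell contains no crossing edge.

**The auxiliary graph.** The known set $N\cup F$ has at most $h$ crossing edges. Guess the subset $K$ of these that belongs to $M_2$. By (c) and the definition of $M_2$, every other crossing edge of $M_2$ has both ends within $3\lambda$ of a single anchor.

For each such edge, and for each link of $M_2$, we create a *port*. A port records the anchor, a radius $\tau$, and the cells of the red and blue ends. The radius is $3\lambda$ for an edge and $16\delta$ for a link. We guess all the ports. There are at most $h$ of the first kind and $4k/\lambda$ of the second, and all their cells are inner.

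Let $H$ be obtained from $G$ by deleting the ends of the edges of $K$ and all crossing edges, and adding two dummy vertices for each port:

- a blue dummy, placed in the cell of the red end, and joined to the real red vertices of that cell that are within $\tau$ of the anchor;
- a red dummy, placed in the cell of the blue end, and joined to the real blue vertices of that cell that are within $\tau$ of the anchor.

The new edges have cost zero. No edge of $H$ joins two cells. The linked matching $M_2$ yields a full matching of $H$ of cost at most $v=(1+11\epsilon)\mathbf 1-c(K)$. By Lemma 2, we can compute a matching $X$ of $H$ with $c(X)\le v+6\epsilon\mathbf 1$ that leaves at most $g$ red vertices exposed.

**Repairing the outer cell.** Let $r$ be a red vertex of $H$ in the outer cell, and let $rb$ be its edge in $N$. We claim that $rb$ is an edge of $H$. If $rb$ were crossing, then (∗) would put it in $M_2$, and hence in $K$, contradicting $r\in V(H)$. So $b$ is in the outer cell. If $b$ were an end of an edge of $K$, that crossing edge would lie in $M_2\triangle N$, again contradicting (∗).

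Thus $N$ matches all red vertices of the outer cell of $H$ inside that cell. Each of them that is exposed by $X$ starts an $X$-augmenting path whose other edges come from $N$, and these paths are disjoint. We augment $X$ along them. There are at most $g$ paths, their total weight is at most $w(X)+w(N)\le3k$, and all their vertices are sparse. By Observation 1, the added weight is at most $(g+3k/\delta)\theta\le4\epsilon$.

**Repairing the inner cells.** Since $H$ has a full matching, each cell of $H$ has at least as many blue vertices as red ones. So we can pair each exposed red vertex with a distinct exposed blue vertex of the same cell. Call these at most $g$ pairs *bridges*. Every red vertex of $H$ now has a partner.

It remains to remove the dummies. Let $r$ be a real red vertex that is not covered by an edge of $G$ in $X$. Go from $r$ to its partner. Whenever we arrive at a blue dummy, pass to the red dummy of the same port, and continue to its partner. Partners are distinct, so this chain ends at a real blue vertex $b$, and different chains are disjoint. We add the link $rb$.

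If the chain has no bridge, it passes through exactly one port, and $D(r,b)\le2\tau$. Suppose it has $j\ge1$ bridges. Think of each dummy as located at the end of the edge or link of $M_2$ that it is matched to in the full matching of $H$ above. Then a bridge has length at most $4\mu$, and every other step has length at most $6\lambda$. The other steps are at most $j+1$ passages through ports and at most two dummy edges, one at each end of the chain, together with the dummy edges at its inner vertices. A dummy edge always has a real end, so there are none of the latter. Hence
$$D(r,b)\le4\mu j+6\lambda(j+3)\le5\mu j\le5g\mu.$$

Together with $K$ and the edges of $G$ in $X$, these links form a linked matching. Its cost is at most
$$c(K)+v+10\epsilon\mathbf 1=(1+21\epsilon)\mathbf 1.$$
Its links fall into three classes: at most $g$ of length at most $5g\mu$, at most $h$ of length at most $6\lambda$, and at most $4k/\lambda$ of length at most $32\delta$. By (1), the $z$-th roots of their lengths sum to at most $3\epsilon$.

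The algorithm returns any candidate that satisfies the cost bound and whose roots, each rounded up to a multiple of $\epsilon/n$, sum to at most $4\epsilon$. Apart from one factor $n$ for the radius, the number of branches is $2^{(1/\theta)^{O(1)}}$. Rescaling $\epsilon$ gives our main technical result.

**Theorem 1.** *Let $z\ge1$ be an integer and $0<\epsilon\le1/2$. Given a bipartite graph with costs in $\mathbb Q^k_{\ge0}$ that has a full matching of cost at most $\mathbf 1$, a deterministic algorithm finds a linked matching of cost at most $(1+\epsilon)\mathbf 1$ whose link lengths $\ell_1,\dots,\ell_m$ satisfy $\sum_j\ell_j^{1/z}\le\epsilon$. It runs in time $2^{(k/\epsilon)^{O(z^3)}}\cdot|I|^{O(1)}$.*

## 4 Approximation Schemes for Metric Weights

Given an instance of $k$-Group Socially Fair Matching, create one parallel edge for each pair and each permitted payer. Its cost vector has the weight of the pair in the coordinate of the payer's group, and zero elsewhere.

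If $W$ is the minimum weight of a full matching, then $W/k\le OPT\le W$. We may assume $W>0$. By trying $O(\epsilon^{-1}\log 2k)$ values, we obtain $T$ with $OPT\le T\le(1+\epsilon)OPT$. Divide all costs by $T$ and apply Theorem 1. It remains to eliminate the links.

**Case 1: the weights are distances.** Use $z=1$. The triangle inequality gives $D(r,b)=d(r,b)/T$. Replacing each link by a real edge therefore adds total weight at most $\epsilon$. Every group pays at most $(1+2\epsilon)T$, under either rule.

This argument uses only that the total weight $w$ is a metric. So it also applies when the $k$ coordinates are $k$ different metrics, each divided by its own positive budget.

**Case 2: the weights are $d^z$, under the client rule.** The direct edge may now be much more expensive than the link. Instead, we shift clients along the path that defines the link. Rescale $d$ so that $T=1$. By the *norm* of a group, we mean the $\ell_z$-norm of the distances travelled by its matched clients.

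**Lemma 4.** *A linked matching with link lengths $\ell_1,\dots,\ell_m$ can be turned in polynomial time into a full matching, increasing the norm of each group by at most $2\sum_j\ell_j^{1/z}$.*

*Proof.* Assume $\ell_1\le\dots\le\ell_m$ and remove the links. Each exposed red vertex then has a walk to a distinct exposed blue vertex, its *target*. We maintain this property while processing the red vertices in the order of their links.

At step $j$, shorten the current walk of the $j$-th red vertex to a path. Let $r_0,b_1,r_1,\dots,r_{a-1},b_a$ be its initial part up to the first exposed blue vertex, and let $u_j$ be the weight of this part. Match $r_0$ to $b_1$. For $i<a$, move the client of $b_i$ to $b_{i+1}$. If $b_a$ was the target of another unprocessed red vertex, append the rest of the path to that vertex's walk.

The client $r_0$ travels $d(r_0,b_1)$, and the client of $b_i$ travels at most $d(b_i,r_i)+d(r_i,b_{i+1})$ further than before. These clients are distinct, so the vector of increases has $\ell_z$-norm at most $2u_j^{1/z}$. By Minkowski's inequality, the norm of each group grows by at most this amount.

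The parts used in the first $j$ steps are disjoint portions of the first $j$ original walks. Hence
$$u_1+\dots+u_j\le\ell_1+\dots+\ell_j\qquad\text{for every } j.$$
Indices with $\ell_j=0$ come first and have $u_j=0$, so we may ignore them. For the others, concavity gives $u_j^{1/z}\le\ell_j^{1/z}+s_j(u_j-\ell_j)$, where $s_j=\ell_j^{1/z-1}/z$. The numbers $s_j$ are positive and non-increasing. Summation by parts gives $\sum_js_j(u_j-\ell_j)\le0$, and so $\sum_ju_j^{1/z}\le\sum_j\ell_j^{1/z}$. ∎

After this repair, every group pays at most $((1+\epsilon)^{1/z}+2\epsilon)^zT\le(1+3\epsilon)^zT$. Rescaling $\epsilon$ in both cases proves the following.

**Theorem 2.** *There is a deterministic $(1+\epsilon)$-approximation for $k$-Group Socially Fair Matching with running time $2^{(k/\epsilon)^{O(1)}}\cdot|I|^{O(1)}$ in each of these cases:*

- *(i) the weights are the distances of a metric, under the endpoint rule or the client rule;*
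- *(ii) the weights are the $z$-th powers of the distances of a metric, for a fixed integer $z\ge1$, under the client rule.*

*The exponent of $k/\epsilon$ is $O(z^3)$, and the exponent of $|I|$ is an absolute constant.*

### 4.1 Arbitrary Budgets via Reduction to Comparable Budgets

Consider ordinary distances under the client rule, and give group $i$ a budget $\beta_i>0$. Suppose that a full matching $M^*$ meets all the budgets. Dividing coordinate $i$ by $\beta_i$ destroys the triangle inequality, so we separate the budgets into scales.

Let $\epsilon\le1/10$. Sort the budgets, and start a new *level* whenever the next budget is more than $k/\epsilon$ times the previous one. Within a level, the budgets differ by a factor of at most $\kappa=(k/\epsilon)^k$. We match the clients level by level, starting with the smallest budgets, and never revise a decision.

Let $Y$ be the matching built for the earlier levels, and assume inductively that it charges each of their groups at most $2\beta_i$. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme budgets of the current level.

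For a client $r$ of the current level, follow the path of $M^*\triangle Y$ that starts at $r$. It begins with the $M^*$-edge of $r$, continues through clients of earlier levels, and ends at a blue vertex not used by $Y$. Assign $r$ to that vertex. These paths are disjoint. By the triangle inequality, the total extra distance compared with $M^*$ is at most
$$3\sum_{i\text{ in an earlier level}}\beta_i\le3\epsilon\beta_{\min}.$$
So the current level can be matched to unused blue vertices within the budgets $(1+3\epsilon)\beta_i$.

Apply Theorem 1 to these clients and the unused blue vertices. Use $z=1$ and accuracy $\epsilon/\kappa$, and divide coordinate $i$ by $(1+3\epsilon)\beta_i$. Then $d(r,b)\le(1+3\epsilon)\beta_{\max}D(r,b)$. Replacing the links by real edges therefore adds total distance at most $(1+3\epsilon)\epsilon\beta_{\min}$. Each group of the level pays at most $(1+3\epsilon)(1+2\epsilon)\beta_i\le2\beta_i$, which completes the induction.

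To minimize the largest average distance, let $\beta_i$ be $T$ times the number of clients in group $i$, ignoring groups without clients. We search for $T$ as before, starting from a full matching that minimizes the sum of the averages.

**Theorem 3.** *For metric weights under the client rule, and arbitrary positive budgets $\beta_1,\dots,\beta_k$ that some full matching satisfies, one can deterministically find a full matching in which every group $i$ pays at most $(1+\epsilon)\beta_i$, in time $2^{(k/\epsilon)^{O(k)}}\cdot|I|^{O(1)}$. The largest average distance of a group can be approximated within $1+\epsilon$ in the same time.*

### 4.2 Hardness on the Real Line

The reductions are from makespan scheduling in which each job has a positive integer size and a set of permitted machines. Let $C$ be the target makespan. Create one group for each machine, and one extra group that contains all blue vertices.

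For a job of size $a$ with $s$ permitted machines, place at one point $s-1$ blue vertices and one red vertex from the group of each permitted machine. Place one more blue vertex at distance $a$. A last gadget consists of a red and a blue vertex of the extra group, at distance $C$ from each other. Put the gadgets at integer positions on the line, with gaps greater than $C$.

A solution of value at most $C$ uses no edge between gadgets. The last gadget exhausts the allowance of the extra group, so every other edge of positive length is paid for by its red end. In each job gadget, exactly one red vertex pays the size of the job. Thus, under either rule, $OPT\le C$ if and only if there is a schedule of makespan at most $C$. Moreover, $OPT$ is an integer.

If all machines are permitted and the sizes are unary, the scheduling problem is Unary Bin Packing. This is W[1]-hard when parameterized by the number of bins [20], and an approximation with $\epsilon=1/(2C)$ decides it.

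For the second bound we use the standard reduction from 3-SAT, as in [14]. By sparsification [19] and the usual copying of variables, ETH excludes subexponential time for formulas of linear size in which each literal occurs at most twice. Create a machine for each literal. For each variable, create a job of size 2 that is permitted on its two literals. For each clause, create a job of size 1 that is permitted on its literals. Makespan 2 is achievable exactly when the formula is satisfiable, with each job of size 2 placed on a false literal. Otherwise $OPT\ge3$. The number of groups is linear in the number of variables.

**Theorem 4.** *Consider $k$-Group Socially Fair Matching for points on the real line, under either rule. Unless FPT = W[1], it has no $(1+\epsilon)$-approximation in time $f(k)\cdot(|I|/\epsilon)^{O(1)}$ for any computable $f$. Unless ETH fails, it has no approximation with ratio below $3/2$ in time $2^{o(k)}\cdot|I|^{O(1)}$.*

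## 5 Conclusions

For metric weights, Socially Fair Matching has a deterministic approximation scheme that is fixed-parameter tractable in the number of groups and the accuracy. By Theorem 4, the exponential dependence on $k$ cannot be avoided under ETH.

The main remaining question is whether such a scheme exists for arbitrary weights. Theorem 1 applies there, but its links cannot be repaired by our methods, since a short path in the graph need not give a short augmenting path. It would also be interesting to reduce the dependence on $k$ to $2^{O(k)}$ for fixed $\epsilon$, to allow arbitrary budgets for squared distances, and to treat non-bipartite matchings.
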